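\documentclass[a4paper]{amsart}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title[Sojourn in an $M/G/1$ PS queue]{On the sojourn of a customer in an $M/G/1$ Processor Sharing queue with completely monotone service times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a stable $M/G/1$ processor sharing queue whose service time is an arbitrary mixture of exponential distributions. This covers hyperexponential, Pareto (Lomax) and heavy-tailed Weibull service times. We prove that the stationary sojourn time is again a mixture of exponential distributions, and that the numbers of arrivals and of departures seen by a customer follow one and the same mixture of geometric distributions. We compute both mixing measures, which extends Pollaczek's spectral formula beyond exponential service. When the service time is a finite mixture, we also obtain in closed form the spectral measures of the underlying selfadjoint operator. Its absolutely continuous spectrum is the support of a Marchenko--Pastur law, every gap of this support is densely filled with eigenvalues, and there is no singular continuous spectrum.
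\end{abstract}

\maketitle

\section{Introduction}

Under the processor sharing (PS) discipline, which goes back to Kleinrock~\cite{Kleinrock}, the capacity of a server is divided equally among the customers present. The stationary occupancy of the $M/G/1$-PS queue is geometric, but the sojourn time $V$ of a customer is much harder to describe. Yashkov~\cite{Yashkov}, Ott~\cite{Ott} and Schassberger~\cite{Schassberger} found its Laplace transform given the service time $\tau$. This transform has the form $1/D(s,\tau)$, where $D$ is an explicit series of convolutions~\cite{ZB}. If the service time has density $b$, then
\begin{equation}
\label{introLT}
\E\left(e^{-sV}\right)=\int_0^\infty \frac{b(\tau)}{D(s,\tau)}\,d\tau .
\end{equation}

Much more is known for the $M/M/1$ queue~\cite{CMT,Morrison}. There, $\P(V>t)$ is an explicit integral of decaying exponentials. Pollaczek~\cite{Pollaczek} found this integral for service in random order, which is an equivalent problem~\cite{BBMN,Flatto}. Guillemin and Boyer~\cite{GB} explained it through a selfadjoint operator diagonalized by Pollaczek polynomials. Guillemin and Quintuna~\cite{GQ} used the same structure to compute the laws of the numbers $\alpha$ and $\delta$ of arrivals and departures seen by a customer, and to prove that these laws coincide. Explicit solutions also exist for geometric batches of exponential jobs~\cite{GQS,GSNQ}. To our knowledge, no spectral representation is known for any non-exponential service time. The literature offers instead algorithms for phase-type service~\cite{SGB} and asymptotic estimates~\cite{MZ,ZK,ZB}.

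In applications, job sizes are usually more variable than exponential. They are commonly modeled by hyperexponential, Pareto or heavy-tailed Weibull laws. All three are \emph{completely monotone}, that is, mixtures of exponential distributions~\cite{FW}.

In this paper, we show that the spectral approach of~\cite{GB,GQ} extends to every completely monotone service time, at every load $\rho<1$. In Theorem~\ref{thmain} we prove that $V$ is a mixture of exponential distributions and that the common law of $\alpha$ and $\delta$ is a mixture of geometric distributions, and we compute the mixing measures. For Pareto (Lomax) service times, and for Weibull service times with shape less than one, the inverse of~\eqref{introLT} is simply
\begin{equation}
\label{introinv}
\P(V>t)=\frac1{2\pi}\int_0^\infty \frac{e^{-xt}}{x}\left(\int_{-\infty}^{\infty}\frac{b(iy)}{D(-x,iy)}\,dy\right)dx .
\end{equation}
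The hypothesis is the natural one: if $V$ is completely monotone at every load, then so is the service time (Corollary~\ref{corconverse}).

The core of the proof is the case of a finite mixture, where we solve the spectral problem for the multiclass version of the operator of~\cite{GB,GQ} (Theorem~\ref{thspec}). With one class, the spectrum is a single band. With several classes, the bands are those of a Marchenko--Pastur law with ratio $\rho$. Gaps separate them in light traffic, and eigenvalues are dense in every gap. Thus, already with two classes, $\P(V>t)$ may contain infinitely many pure exponential terms whose rates are dense in an interval.

The main idea is to let the service time of the tagged customer take imaginary values. The branching equations of the queue then preserve a Hermitian form with a single positive direction. As a result, $y\mapsto 1/D(-x,iy)$ has no pole and is a characteristic function, and the associated probability law yields the mixing measure.

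Several ingredients are borrowed. The branching description of the PS queue is due to Yashkov~\cite{Yashkov} and Grishechkin~\cite{Grishechkin}. With finitely many classes, the branching process is a birth and death process of the type diagonalized by multivariate Meixner polynomials, see Sasaki~\cite{Sasaki}; this corresponds to the single value $\zeta=0$ of our spectral parameter. The vectors $E_v$ below are the coherent states of the group $SU(1,K)$, see~\cite{Perelomov}, and Equation~\eqref{duality} is an identity of spectral averaging type~\cite{Simon}. The preservation of complete monotonicity by the busy period and by the first come first served (FCFS) waiting time is due to Keilson~\cite{Keilson}.

The paper proceeds as follows. Section~\ref{model} defines the model and derives the transforms to be inverted. Section~\ref{spectral} solves the spectral problem for finitely many classes. The distributions of $V$, $\alpha$ and $\delta$ are computed in Section~\ref{distributions}. Examples are given in Section~\ref{examples} and concluding remarks in Section~\ref{conclusion}.

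\section{Model description}
\label{model}

\subsection{Notation}

Customers arrive according to a Poisson process with rate $\lambda$ at a PS server with unit capacity. Their service times are independent copies of a variable $B$ such that
$$
\P(B>t)=\int e^{-rt}\,G(dr),\qquad \rho=\lambda\int\frac{G(dr)}{r}<1,
$$
where $G$ is a probability measure on $(0,\infty)$. In other words, each customer draws a \emph{rate} from $G$ and has an exponential service time with this rate.

A tagged customer enters the queue in the stationary regime. It is classical~\cite{Kelly} that this customer finds $n$ others with probability $(1-\rho)\rho^n$, and that their residual service times are independent copies of the stationary excess $B_e$ of $B$. The variable $B_e$ is a mixture of exponentials with mixing law $G_e(dr)=\lambda G(dr)/(\rho r)$. We may therefore give these customers independent rates with law $G_e$.

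Let $V$ be the sojourn time of the tagged customer, and let $\alpha$ and $\delta$ be the numbers of other customers who arrive and depart during this sojourn. We write $V_r$, $\alpha_r$, $\delta_r$ when the tagged customer has a given rate $r>0$, which need not lie in the support of $G$. The laws of $V$, $\alpha$, $\delta$ follow by integration against $G(dr)$.

We identify a law on $[0,\infty)$ with its distribution function, and a star denotes the Laplace--Stieltjes transform. Let $W$ and $T$ be the laws of the waiting time and of the sojourn time in the same queue under the FCFS discipline:
\begin{equation}
\label{PK}
W^\star(q)=\frac{1-\rho}{1-\rho B_e^\star(q)},\qquad T^\star(q)=W^\star(q)B^\star(q),
\end{equation}
where $\rho B_e^\star(q)=\lambda(1-B^\star(q))/q=\lambda\int (q+r)^{-1}G(dr)$. Let $\cM$ be the class of laws
\begin{equation}
\label{defU}
U(\tau)=1-\int e^{-a\tau}\,\eta(da),
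\end{equation}
where $\eta$ is a positive measure on $(0,\infty)$ with mass at most $1$.

\begin{lemma}
\label{lemFCFS}
The laws $W$ and $T$ belong to $\cM$. Conversely, if $\eta$ has finite support and mass $\rho'\in(0,1)$, then $U$ is the FCFS waiting time law of a queue as above, with load $\rho'$ and with $G$ finitely supported.
\end{lemma}

\begin{proof}
By the characterization of Stieltjes functions~\cite[Chapter~7]{SSV}, a law belongs to $\cM$ if and only if its transform extends holomorphically to $\C\setminus(-\infty,0]$ with nonpositive imaginary part in the upper half-plane. Let $\Im q>0$. Since $B^\star(q)$ and $B_e^\star(q)$ have negative imaginary parts, so has $W^\star(q)$. Moreover, $(1-\rho)/T^\star=1/B^\star-\rho B_e^\star/B^\star$ and, by symmetrization,
$$
\Im\left(\rho B_e^\star(q)\overline{B^\star(q)}\right)=-\frac{\lambda\Im q}{2}\iint\frac{(r-r')^2\,G(dr)G(dr')}{|q+r|^2|q+r'|^2}\le0 .
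$$
Hence $\Im(1/T^\star(q))>0$, and the first assertion follows.

For the converse, suppose that $\eta$ has $K$ atoms. The rational function $U^\star$ has $K$ negative poles, has negative derivative on the real axis, and tends to $1-\rho'$ at infinity. It therefore has $K$ simple negative zeros $-\mu_l$, and
$$
1-\frac{1-\rho'}{U^\star(q)}=\sum_{l=1}^K\frac{\lambda_l}{q+\mu_l},\qquad \lambda_l=-\frac{1-\rho'}{(U^\star)'(-\mu_l)}>0 .
$$
Taking $q=0$ gives $\sum_l\lambda_l/\mu_l=\rho'$. This is~\eqref{PK} for a queue in which customers of rate $\mu_l$ arrive with intensity $\lambda_l$.
\end{proof}

\subsection{Transforms}

For $U\in\cM$, Equation~\eqref{defU} defines $U(\tau)$ for $\Re\tau\ge0$, with $|U(\tau)|\le2$. Set $d_1(\tau)=\tau$ and $d_{k+1}(\tau)=\int_0^\tau U(\tau-a)d_k(a)\,da$, the integral being taken along a segment, and define
\begin{equation}
\label{defD}
D_U(s,\tau)=1+\sum_{k\ge1}\left(\frac{s}{1-\rho}\right)^kd_k(\tau),\qquad \chi_U(u)=\frac{(1-\rho)u}{U^\star(-u)} .
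\end{equation}
Since $|d_k(\tau)|\le(2|\tau|)^k/k!$, the function $D_U$ is continuous for $s\in\C$ and $\Re\tau\ge0$, and holomorphic in the interior of this set. For large $q$,
\begin{equation}
\label{LTD}
\int_0^\infty e^{-q\tau}D_U(s,\tau)\,d\tau=\frac1q+\frac{s}{q\left((1-\rho)q-sU^\star(q)\right)} .
\end{equation}

Suppose that $\eta$ has finite support and put $s=-\zeta\ne0$. After multiplication by $1-\rho$, the right-hand side of~\eqref{LTD} is the rational function
$$
\frac{1-\rho}{q}-\frac{\zeta\,\chi_U(-q)}{q^2\left(\chi_U(-q)-\zeta\right)},
$$
which is regular at $q=0$. If the roots of $\chi_U(u)=\zeta$ are simple, partial fractions give
\begin{equation}
\label{Droots}
(1-\rho)D_U(-\zeta,\tau)=\sum_{u:\ \chi_U(u)=\zeta}\frac{\zeta^2}{u^2\chi_U'(u)}\,e^{-u\tau}.
\end{equation}

The first identity of the next lemma is the classical transform, in the form given in~\cite{ZB}; the function $D$ of the Introduction is $D_W$. The second identity shows that counting arrivals amounts to replacing $W$ with $T$.

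\begin{lemma}
\label{lemtransforms}
For $r>0$, $s\ge0$ and $0\le z\le1$,
$$
\E\left(e^{-sV_r}\right)=\int_0^\infty\frac{re^{-r\tau}\,d\tau}{D_W(s,\tau)},\qquad
\E\left(z^{\alpha_r}\right)=\E\left(z^{\delta_r}\right)=\int_0^\infty\frac{re^{-r\tau}\,d\tau}{D_T(\lambda(1-z),\tau)} .
$$
\end{lemma}

\begin{proof}
Condition on the service time $\tau$ of the tagged customer and, as in~\cite{Grishechkin,Yashkov}, measure time by the service this customer has received. On this scale, each customer lives for its service time and gives birth to new customers at rate $\lambda$, independently of the others. The variable $V$ is the integral over $[0,\tau]$ of the population size, tagged customer included. The variables $\alpha$ and $\delta$ count the births and deaths in $(0,\tau)$.

Let $h(\tau)\ge e^{-(s+\lambda)\tau}$ be the value of $\E(e^{-sV}z^\alpha)$ when the tagged customer finds the queue empty, and put $h=1$ on $(-\infty,0]$. Split the life of this customer at age $a$. The two parts, each with its progeny, contribute independently, and the second contributes the factor $h(\tau-a)$. Hence a customer with remaining life $a$, present when the remaining horizon is $\tau$, contributes with its progeny the factor $h(\tau)/h(\tau-a)$. The exponential formula for Poisson processes gives
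$$
h(\tau)=\exp\left(-\int_0^\tau\left(s+\lambda-\lambda z\,\E\frac{h(a)}{h(a-B)}\right)da\right).
$$
The function $\kappa=1/h$ thus solves $\kappa'(\tau)=(s+\lambda)\kappa(\tau)-\lambda z\,\E\kappa(\tau-B)$, and $\kappa-1$ has Laplace transform
$$
\frac{s+\lambda(1-z)}{q\left(q-s-\lambda+\lambda zB^\star(q)\right)} .
$$
Summing over the geometric number of customers initially present, we obtain $\E(e^{-sV}z^\alpha\mid\tau)=1/F(\tau)$, where $(1-\rho)F(\tau)=\kappa(\tau)-\rho\,\E\kappa(\tau-B_e)$. The transform of $F-1$ is that of $\kappa-1$ divided by $W^\star(q)$. By~\eqref{PK}, it equals
$$
\frac{s+\lambda(1-z)}{q\left((1-\rho)q-sW^\star(q)-\lambda(1-z)T^\star(q)\right)} .
$$
Comparing with~\eqref{LTD} for $z=1$ and for $s=0$ gives the formulas for $V_r$ and $\alpha_r$.

Finally, on the same time scale, the collection $\Xi$ of the rates of the other customers is a Markov jump process. It does not explode, because its births are dominated by a Yule process. A point $\mu$ is added at rate $\lambda(|\Xi|+1)G(d\mu)$ and is removed at rate $\mu$. Since $\rho\mu G_e(d\mu)=\lambda G(d\mu)$, the initial law satisfies, for all $\Phi\ge0$,
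$$
\E\sum_{\mu\in\Xi}\mu\,\Phi(\Xi\setminus\{\mu\},\mu)=\lambda\,\E\left((|\Xi|+1)\int\Phi(\Xi,\mu)\,G(d\mu)\right).
$$
This is the detailed balance condition, so $\Xi$ is stationary and reversible. Reversing $[0,\tau]$ exchanges births and deaths, whence $\delta_r\stackrel{d}{=}\alpha_r$.
\end{proof}

\section{Spectral properties of the operator $A_r$}
\label{spectral}

Throughout this section, $G$ has finite support $\mu_1<\dots<\mu_K$. Customers of class $l$ have rate $\mu_l$ and arrive with intensity $\lambda_l=\lambda G(\{\mu_l\})$. We set $\rho_l=\lambda_l/\mu_l$ and
\begin{equation}
\label{defchi}
\chi(u)=\chi_W(u)=u+\lambda+\sum_{l=1}^K\frac{\lambda_l\mu_l}{u-\mu_l}.
\end{equation}

\subsection{Selfadjointness properties}

Let $n\in\N^K$, where $\N=\{0,1,\dots\}$, count by class the customers other than the tagged one. Write $|n|=\sum_ln_l$ and $N(n)=|n|+1$, and let $e_l$ be the unit vectors. The initial law of $n$ is
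$$
\pi(n)=(1-\rho)\,|n|!\prod_l\frac{\rho_l^{n_l}}{n_l!}.
$$
In real time, $n$ is a Markov chain which is killed when the tagged customer leaves. Its generator is $-A_r$, where
\begin{multline*}
(A_rf)(n)=\sum_l\lambda_l\big(f(n)-f(n+e_l)\big)\\+\sum_l\frac{\mu_ln_l}{N(n)}\big(f(n)-f(n-e_l)\big)+\frac{r}{N(n)}f(n).
\end{multline*}
This formula makes sense for every real $r$. Let $H$ be the complex Hilbert space with scalar product $(f,g)=\sum_nN(n)\pi(n)f(n)\overline{g(n)}$. For $K=1$, these weights are those of~\cite{GB,GQ} up to a constant.

\begin{lemma}
For every real $r$, the operator $A_r$ is bounded and selfadjoint in $H$.
\end{lemma}

\begin{proof}
Symmetry follows from $\lambda_lN(n)\pi(n)=\mu_l(n_l+1)\pi(n+e_l)$. The absolute row sums of $A_r$ are at most $2\lambda+2\mu_K+|r|$, so $A_r$ is bounded by Schur's test.
\end{proof}

\subsection{Resolvent}

For $v=(v_0,\dots,v_K)$ and $w$ in $\C^{K+1}$, define
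$$
[v,w]=v_0\bar w_0-\sum_l\rho_lv_l\bar w_l,\qquad \cC=\{v:[v,v]>0\}.
$$
This form has signature $(1,K)$. It is therefore negative definite on the orthogonal complement of any $v\in\cC$, and consequently
\begin{equation}
\label{reverseCS}
|[v,w]|^2\ge[v,v]\,[w,w]\qquad\text{for }v,w\in\cC .
\end{equation}
The vector $\one=(1,\dots,1)$ belongs to $\cC$ because $\rho<1$. For $v\in\cC$, put
$$
E_v(n)=v_0^{-1-|n|}\prod_lv_l^{n_l},\qquad f_v=\frac{E_v}{N}.
$$
The multinomial formula gives
\begin{equation}
\label{kernel}
(E_v,f_w)=\frac{1-\rho}{[v,w]},\qquad \|E_v\|^2=\frac{(1-\rho)|v_0|^2}{[v,v]^2},\qquad\|f_v\|^2\le\frac{1-\rho}{[v,v]} .
\end{equation}
For $g\in H$, the function $v\mapsto(f_v,g)$ is holomorphic on $\cC$. When $v_0=1$, it is the power series with coefficients $\pi(n)\overline{g(n)}$. Hence the vectors $f_v$ span a dense subspace of $H$, even if $v$ is restricted to a dense subset of $\cC$.

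For $\zeta\in\C$, let $M_\zeta$ be the matrix of size $K+1$ defined by
$$
(M_\zeta v)_0=\zeta v_0-\sum_l\lambda_l(v_0-v_l),\qquad (M_\zeta v)_l=\mu_l(v_l-v_0).
$$
We have
\begin{equation}
\label{Msym}
[M_\zeta v,w]=\zeta v_0\bar w_0-\sum_l\lambda_l(v_0-v_l)(\bar w_0-\bar w_l),
\end{equation}
so that $M_x$ is symmetric for $[\cdot,\cdot]$ when $x$ is real. The following lemma reduces the study of $A_r$ to that of this matrix.

\begin{lemma}
\label{lemres}
For $r\in\R$, $\Im\zeta>0$ and $v,w\in\cC$,
\begin{equation}
\label{resolvent}
\left((A_r-\zeta)^{-1}f_v,f_w\right)=i(1-\rho)\int_0^\infty\frac{e^{-iry}}{[e^{-iyM_\zeta}v,w]}\,dy .
\end{equation}
\end{lemma}

\begin{proof}
Assume first only that $\Im\zeta\ge0$. For $y\ge0$, set $v(y)=e^{-iyM_\zeta}v$ and $\phi(y)=[v(y),v(y)]$. By~\eqref{Msym},
\begin{equation}
\label{phi}
\phi'(y)=2\Im\zeta\,|v_0(y)|^2\ge2\Im\zeta\,\phi(y),
\end{equation}
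so $v(y)$ stays in $\cC$. The derivative of $v\mapsto E_v(n)$ in the direction $M_\zeta v$ is
$$
N(n)\Big((\lambda-\zeta)E_v(n)-\sum_l\lambda_lE_v(n+e_l)\Big)+\sum_l\mu_ln_l\big(E_v(n)-E_v(n-e_l)\big),
$$
which equals $N(n)\,((A_0-\zeta)E_v)(n)$. Since $A_r=A_0+r/N$, we deduce that
\begin{equation}
\label{flow}
f_v-e^{-irY}f_{v(Y)}=i(A_r-\zeta)\int_0^Ye^{-iry}E_{v(y)}\,dy,\qquad Y\ge0 .
\end{equation}
This identity holds for each coordinate $n$, and hence in $H$ because $\|E_{v(y)}\|$ is locally bounded.

Now let $\Im\zeta>0$. Then $\phi$ grows exponentially, so $\|f_{v(Y)}\|\to0$. By~\eqref{kernel} and~\eqref{phi},
$$
\int_Y^{Y+1}\|E_{v(y)}\|^2dy=\frac{1-\rho}{2\Im\zeta}\int_Y^{Y+1}\frac{\phi'(y)}{\phi(y)^2}\,dy\le\frac{1-\rho}{2\Im\zeta\,\phi(Y)},
$$
so $\|E_{v(y)}\|$ is integrable on $[0,\infty)$. Let $Y\to\infty$ in~\eqref{flow}, apply $(A_r-\zeta)^{-1}$, and take the scalar product with $f_w$.
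\end{proof}

\subsection{Spectrum}

We have $\det(u-M_\zeta)=(\chi(u)-\zeta)\prod_l(u-\mu_l)$. The eigenvalues of $M_\zeta$ are thus the $K+1$ roots of $\chi(u)=\zeta$. The eigenspace of a root $u$ is the line spanned by
$$
X(u)=\left(1,\frac{\mu_1}{\mu_1-u},\dots,\frac{\mu_K}{\mu_K-u}\right).
$$
A direct computation gives
\begin{equation}
\label{XX}
[X(u),X(\bar u')]=\frac{\chi(u)-\chi(u')}{u-u'},
\end{equation}
which is read as $\chi'(u)$ when $u'=u$. Define
$$
L_u(v)=[v,X(\bar u)]=v_0-\sum_l\frac{\lambda_lv_l}{\mu_l-u},\qquad C_v(u)=\frac{L_u(v)L_u(\bar v)}{\chi'(u)} .
$$
When the roots are simple, \eqref{XX} shows that $v=\sum_uL_u(v)X(u)/\chi'(u)$, and therefore
\begin{equation}
\label{expM}
[e^{-\tau M_\zeta}v,v]=\sum_{u:\ \chi(u)=\zeta}C_v(u)\,e^{-u\tau},\qquad\tau\in\C .
\end{equation}

We now sort the real numbers $x$ into three sets, according to the roots of $\chi(u)=x$.

\begin{itemize}
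\item $x\in\cS$ if there is a root $u=a+i\omega$ with $\omega>0$. Then $\bar u$ is also a root. On each interval $(\mu_l,\mu_{l+1})$, the function $\chi$ goes from $+\infty$ to $-\infty$. The remaining roots $u_1<\dots<u_{K-1}$ are therefore real and simple, with $\chi'(u_j)<0$.
\item $x\in\cR$ if there is a real root $u_0$ with $\chi'(u_0)>0$. Then $X(u_0)\in\cC$, and its orthogonal complement is negative definite and invariant under $M_x$. Hence $M_x$ is diagonalizable with real eigenvalues. The remaining roots $u_1<\dots<u_K$ are thus real and simple, and $\chi'(u_j)<0$ by~\eqref{XX}.
\item $x\in\cZ$ if there is a multiple root. This set is finite and disjoint from $\cS$ and $\cR$.
\end{itemize}
If all the roots are real and simple, the eigenvectors form an orthogonal basis, so one of them lies in $\cC$. Hence $\R$ is the disjoint union of $\cZ$ and of the open sets $\cS$ and $\cR$.

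The function $\chi'(u)=1-\sum_l\lambda_l\mu_l/(u-\mu_l)^2$ is concave on each interval of its domain, and $\chi'(0)=1-\rho$. The set $\{\chi'>0\}$ therefore consists of two half-lines $(-\infty,u_-)$ and $(u_+,\infty)$, with $0<u_-<\mu_1$ and $u_+>\mu_K$, and of at most one interval inside each $(\mu_l,\mu_{l+1})$. The function $\chi$ maps these intervals onto the components of $\cR$. The components are $(-\infty,x_-)$ and $(x_+,\infty)$, where $x_\pm=\chi(u_\pm)$ and $0<x_-<u_-<u_+<x_+$, together with at most $K-1$ bounded intervals, which we call the \emph{gaps}.

Fix $v\in\cC$. For $x\in\cS\cup\cR$ and $j\ge1$, put $c_j=-C_v(u_j)\ge0$. For $x\in\cS$, write $C_v(u)=ce^{i\varphi}$ with $c\ge0$. Equation~\eqref{expM} at $\tau=0$ gives
\begin{equation}
\label{sumS}
2c\cos\varphi-\sum_{j\ge1}c_j=[v,v]>0,
\end{equation}
so $c>0$ and we can take $|\varphi|<\pi/2$. For $k\in\N^{K-1}$, set
$$
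\xi_k=\frac1{2\omega}\Big(r-a+\sum_jk_j(u_j-a)\Big).
$$
For $x\in\cR$, put $c_0=C_v(u_0)$, so that $c_0-\sum_{j\ge1}c_j=[v,v]>0$. For $k\in\N^K$, set
$$
\Lambda_k(x)=u_0+\sum_jk_j(u_0-u_j),\qquad w_k(x)=(1-\rho)\frac{|k|!}{c_0^{|k|+1}}\prod_{j=1}^K\frac{c_j^{k_j}}{k_j!}.
$$
Since $u_0'(x)=1/\chi'(u_0)>1$ and $u_j'(x)<0$ for $j\ge1$, we have $\Lambda_k'>|k|+1$ on $\cR$.

\begin{theorem}
\label{thspec}
Assume that $G$ has finite support and that $\rho<1$. Let $r\in\R$ and $v\in\cC$, and let $\psi_{r,v}$ be the spectral measure of $A_r$ associated with the vector $f_v$.
\begin{enumerate}
\item On $\cS$, the measure $\psi_{r,v}$ has the positive density
\begin{align}
p_v(x,r)&=\frac{1-\rho}{2\pi}\int_{-\infty}^\infty\frac{e^{-iry}}{[e^{-iyM_x}v,v]}\,dy\label{densint}\\
&=\frac{1-\rho}{4\pi\omega}\sum_{k\in\N^{K-1}}\frac{e^{-2\varphi\xi_k}}{c^{|k|+1}}\left|\Gamma\left(\frac{|k|+1}{2}+i\xi_k\right)\right|^2\prod_{j=1}^{K-1}\frac{c_j^{k_j}}{k_j!}.\label{densseries}
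\end{align}
\item On $\cR$, it is purely atomic. Each pair $(k,x)\in\N^K\times\cR$ with $\Lambda_k(x)=r$ contributes the mass $w_k(x)/\Lambda_k'(x)$ at the point $x$, and there is no other mass.
\item It gives no mass to $\cZ$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $F(\zeta)=\int(x-\zeta)^{-1}\psi_{r,v}(dx)$. For $\Im\zeta>0$, this function is given by~\eqref{resolvent} with $w=v$.

(1) Fix $x\in\cS$ and let $\zeta$ range over a small closed upper half-disc centered at $x$. The roots remain simple. One of them has imaginary part at least $2\omega/3$, and its coefficient in~\eqref{expM} is bounded away from $0$. The others have imaginary parts at most $\omega/3$. Hence $|[e^{-iyM_\zeta}v,v]|\ge e^{\omega y/2}$ for large $y$, uniformly in $\zeta$. By~\eqref{reverseCS} and~\eqref{phi}, this modulus is also at least $[v,v]$ for every $y\ge0$.

It follows that $F$ extends continuously to $\cS$ from above. By Stieltjes inversion, $\psi_{r,v}$ has density $\pi^{-1}\Im F(x+i0)$ on $\cS$. For real $x$, changing $y$ into $-y$ conjugates the integrand of~\eqref{resolvent}, and we obtain~\eqref{densint}.

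By~\eqref{expM},
$$
[e^{-iyM_x}v,v]=2c\,e^{-iay}\cosh(\omega y+i\varphi)-\sum_{j\ge1}c_je^{-iu_jy}.
$$
Since $|\cosh(\omega y+i\varphi)|\ge\cos\varphi\cosh\omega y$, Equation~\eqref{sumS} yields
\begin{equation}
\label{coshbound}
\left|[e^{-iyM_x}v,v]\right|\ge[v,v]\cosh\omega y .
\end{equation}
It also yields the expansion
$$
\frac{e^{-iry}}{[e^{-iyM_x}v,v]}=\sum_{k\in\N^{K-1}}\frac{|k|!\;e^{-2i\omega\xi_ky}}{\big(2c\cosh(\omega y+i\varphi)\big)^{|k|+1}}\prod_j\frac{c_j^{k_j}}{k_j!},
$$
in which the sum of the moduli of the terms is at most $1/([v,v]\cosh\omega y)$. We may thus integrate term by term. For an integer $m\ge1$ and real $\xi$, a shift of the contour by $-i\varphi/\omega$ and Euler's Beta integral give
\begin{equation}
\label{beta}
\int_{-\infty}^\infty\frac{e^{-2i\omega\xi y}\,dy}{\big(2\cosh(\omega y+i\varphi)\big)^m}=\frac{e^{-2\varphi\xi}}{2\omega\,(m-1)!}\left|\Gamma\left(\frac m2+i\xi\right)\right|^2 .
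\end{equation}
Equation~\eqref{densseries} follows.

(2) Take a disc $\Delta$ centered at a point of $\cR$. If it is small enough, then $\Delta\cap\R\subset\cR$, the functions $u_j$ and $c_j$ extend holomorphically to $\Delta$, and
$$
\sum_{j\ge1}\sup_\Delta|c_j|<\inf_\Delta|c_0|,\qquad\Re u_0'>1,\qquad\Re u_j'<0\quad(j\ge1).
$$
Consequently $\sum_k\sup_\Delta|w_k|<\infty$. Since $\Lambda_k$ is real on the real axis and $\Re\Lambda_k'>1$, we have $|r-\Lambda_k(\zeta)|\ge|\Im\zeta|$ in $\Delta$. The function $r-\Lambda_k$ has at most one zero in $\Delta$, and this zero is real and simple.

For $\zeta\in\Delta$ with $\Im\zeta>0$, we have $\Im u_0>0>\Im u_j$ for $j\ge1$. For $y\ge0$, Equation~\eqref{expM} then gives
\begin{equation}
\label{expR}
\frac{1-\rho}{[e^{-iyM_\zeta}v,v]}=\sum_{k\in\N^K}w_k(\zeta)\,e^{iy\Lambda_k(\zeta)} .
\end{equation}
For real $\zeta\in\cR$, the same expansion holds for all real $y$. Inserting~\eqref{expR} in~\eqref{resolvent}, we obtain
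\begin{equation}
\label{Fsum}
\int\frac{\psi_{r,v}(dx)}{x-\zeta}=\sum_{k\in\N^K}\frac{w_k(\zeta)}{r-\Lambda_k(\zeta)} .
\end{equation}
By conjugation, this holds for every non-real $\zeta\in\Delta$.

Let $[x_1,x_2]\subset\Delta$ and let $P$ be a polynomial vanishing at $x_1$ and $x_2$. On the circle with diameter $[x_1,x_2]$, we have $|P(\zeta)|=O(|\Im\zeta|)$. We can therefore multiply~\eqref{Fsum} by $P(\zeta)$ and integrate over this circle, using Fubini's theorem on both sides. The residue theorem gives
$$
\int_{(x_1,x_2)}P\,d\psi_{r,v}=\sum_k\ \sum_{x\in(x_1,x_2):\ \Lambda_k(x)=r}P(x)\frac{w_k(x)}{\Lambda_k'(x)} .
$$
Both sides are integrals of $P$ against finite measures on $(x_1,x_2)$. These measures coincide by the Weierstrass theorem, which proves (2).

(3) Let $x\in\cZ$ and suppose that $A_rg=xg$ with $g\in H$. By~\eqref{flow} with $\zeta=x$, the quantity $|(f_{v(y)},g)|$ does not depend on $y\ge0$, for any $v\in\cC$. The matrix $M_x$ has a multiple real eigenvalue whose eigenspace is a line, so it has a nontrivial Jordan block. The orbit $v(y)$ is therefore unbounded for every $v$ outside a proper subspace of $\C^{K+1}$.

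Take such a $v$ in $\cC$. On $\cC$ we have $|v_l|\le|v_0|/\sqrt{\rho_l}$. Hence $|v_0(y)|\to\infty$ along a sequence, and $f_{v(y)}(n)\to0$ for each $n$ along this sequence. Since $[v(y),v(y)]$ is constant, $f_{v(y)}$ is bounded in $H$ by~\eqref{kernel}, so it tends weakly to $0$. Thus $(f_v,g)=0$ for a dense set of $v\in\cC$, and $g=0$. The finite set $\cZ$ contains no eigenvalue, which proves (3).
\end{proof}

\begin{corollary}
\label{corspec}
Assume that $G$ has finite support, $\rho<1$ and $r>0$.
\begin{enumerate}
\item The absolutely continuous spectrum of $A_r$ is the closure of $\cS$, and there is no singular continuous spectrum.
\item The eigenvalues of $A_r$ are the points $x\in\cR$ such that $\Lambda_k(x)=r$ for some $k\in\N^K$. They are dense in every gap.
\item The bottom of the spectrum is $x_-$ if $r\ge u_-$, and is the eigenvalue $\chi(r)\in(0,x_-)$ if $r<u_-$. If $u_-\le r\le u_+$, in particular if $r$ is one of the $\mu_l$, the spectrum is $[x_-,x_+]$.
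\end{enumerate}
\end{corollary}

\begin{proof}
The vectors $f_v$ span a dense subspace. Moreover, for a given $x\in\cR$, all the $w_k(x)$ are positive as soon as $v$ avoids the hyperplanes $L_{u_j}=0$. Assertion (1) and the list of eigenvalues thus follow from Theorem~\ref{thspec}.

Let $x<x'$ be two points of a gap. The root $u_0(x)$ lies between two consecutive poles of $\chi$ and $\chi'(u_0)>0$, so there are roots $u_j<u_0<u_{j'}$ between the same poles. Take $k=me_j+m'e_{j'}$, where $m$ is large and $m'$ is the least integer for which $\Lambda_k(x)<r$. Then $\Lambda_k(x)\ge r-(u_{j'}(x)-u_0(x))$. Since $\Lambda_k'>m$, we have $\Lambda_k(x')>r$ for large $m$. Hence $(x,x')$ contains an eigenvalue.

The spectrum is closed and $\cZ$ is finite, so the spectrum contains $[x_-,x_+]$. For $x<x_-$, the root $u_0$ is the smallest one, so $\Lambda_k(x)\le u_0<u_-$, and $\Lambda_k(x)=u_0$ only for $k=0$. Similarly, $\Lambda_k(x)\ge u_0>u_+$ for $x>x_+$. Assertion (3) follows.
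\end{proof}

The set $\cS$ is familiar from random matrix theory. With $\mathfrak m=-1/u$, the equation $\chi(u)=\zeta$ becomes
$$
\zeta=-\frac1{\mathfrak m}+\rho\int\frac{r\,G_e(dr)}{1+r\mathfrak m}.
$$
This is the Marchenko--Pastur equation~\cite{MP} with dimension ratio $\rho$ and population spectrum $G_e$. By~\cite{SC}, the associated law has a continuous density, and the complement of its support is the image under $\chi$ of $\{\chi'>0\}$. Its support is therefore the closure of $\cS$.

\section{Computation of distributions}
\label{distributions}

We begin with hyperexponential service times. Since $\one=X(0)$, Equation~\eqref{XX} gives $C_\one(u)=\chi(u)^2/(u^2\chi'(u))$. Comparing~\eqref{Droots} with~\eqref{expM}, and using continuity in $\zeta$, we find that
\begin{equation}
\label{DM}
(1-\rho)D_W(-\zeta,\tau)=[e^{-\tau M_\zeta}\one,\one],\qquad\zeta\in\C,\quad\Re\tau\ge0,
\end{equation}
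whenever $G$ has finite support.

\begin{proposition}
\label{prophyper}
If $G$ has finite support and $\rho<1$, then for $r>0$ and $t\ge0$,
\begin{equation}
\label{hyper}
\P(V_r>t)=r\int_{\cS}\frac{p_\one(x,r)}{x}\,e^{-xt}\,dx+r\sum_{k\in\N^K}\ \sum_{x\in\cR:\ \Lambda_k(x)=r}\frac{w_k(x)}{x\Lambda_k'(x)}\,e^{-xt},
\end{equation}
where $w_k$ is computed with $v=\one$. Every term of the sum is positive.
\end{proposition}

\begin{proof}
The killing rate of the chain is $r/N=rf_\one$. The density of $V_r$ at $t$ is therefore
$$
\sum_n\pi(n)\left(e^{-tA_r}rf_\one\right)(n)=r\left(e^{-tA_r}f_\one,f_\one\right)=r\int e^{-xt}\,\psi_{r,\one}(dx).
$$
By Corollary~\ref{corspec}, the spectrum lies in $(0,\infty)$. We integrate in $t$ and apply Theorem~\ref{thspec}. The weights are positive because $C_\one(u_j)\ne0$ when $x\ne0$.
\end{proof}

We now return to an arbitrary measure $G$. The next result is proved for every $U\in\cM$, so that it applies to both $W$ and $T$. Define
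$$
\cS_U=\{x>0:\ \chi_U(u)=x\text{ for some }u\text{ with }\Im u>0\}.
$$

\begin{proposition}
\label{propU}
Let $U\in\cM$ and $0<\rho<1$.
\begin{enumerate}
\item For $x>0$ and real $y$, we have $|D_U(-x,iy)|\ge1$. There is a probability measure $\nu^U_x$ on $\R$ such that
\begin{equation}
\label{defnu}
\frac1{D_U(-x,iy)}=\int e^{iry}\,\nu_x^U(dr),\qquad y\in\R .
\end{equation}
\item For each $r>0$, there is a unique probability measure $\sigma_r^U$ on $(0,\infty)$ such that
\begin{equation}
\label{defsigma}
\int_0^\infty\frac{re^{-r\tau}\,d\tau}{D_U(s,\tau)}=\int\frac{x}{x+s}\,\sigma_r^U(dx),\qquad s\ge0 .
\end{equation}
It is weakly continuous in $r$ and, as measures on $(0,\infty)^2$,
\begin{equation}
\label{duality}
\sigma_r^U(dx)\,\frac{dr}{r}=\nu_x^U(dr)\,\frac{dx}{x}.
\end{equation}
\item The set $\cS_U$ is open. If $\chi_U(u)=x>0$ and $\Im u>0$, then $|D_U(-x,iy)|\ge\cosh(y\Im u)$ for all real $y$. For every $r>0$, the restriction of $\sigma_r^U$ to $\cS_U$ has density
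\begin{equation}
\label{sigmadens}
\frac{r}{2\pi x}\int_{-\infty}^\infty\frac{e^{-iry}}{D_U(-x,iy)}\,dy .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1.} Suppose that $U=W$ for a queue with load $\rho$ and finitely many classes. Then $\cS_U=\cS$. The two lower bounds on $|D_U|$ follow from~\eqref{DM}, \eqref{reverseCS} and~\eqref{coshbound}.

For $x\in\cS$, the function $y\mapsto1/D_U(-x,iy)$ is continuous, integrable and equal to $1$ at $0$. Its Fourier transform $p_\one(x,\cdot)$ is nonnegative on $\R$. Hence~\eqref{defnu} holds with $\nu_x(dr)=p_\one(x,r)\,dr$. For $x\in\cR$, Equation~\eqref{expR} shows that~\eqref{defnu} holds with the measure $\nu_x$ which puts the mass $w_k(x)$ at $\Lambda_k(x)$ for each $k$. For $x\in\cZ$, it holds by L\'evy's continuity theorem.

By Lemma~\ref{lemtransforms} and Proposition~\ref{prophyper}, Equation~\eqref{defsigma} holds with $\sigma_r(dx)=(r/x)\,\psi_{r,\one}(dx)$. This gives~\eqref{sigmadens}, and it reduces~\eqref{duality} to
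$$
\psi_{r,\one}(dx)\,dr=\nu_x(dr)\,dx .
$$
For $x\in\cS$, both sides equal $p_\one(x,r)\,dx\,dr$. On each component of $\cR$, the identity follows from Theorem~\ref{thspec}(2) by the change of variable $r=\Lambda_k(x)$ in the $k$-th term. Neither side charges $\{x\in\cZ\}$. The uniqueness and continuity of $\sigma_r$ are proved in Step~3.

\emph{Step 2.} Suppose that $\eta$ has finite support and mass $\rho'\in(0,1)$. By Lemma~\ref{lemFCFS}, Step~1 applies if $\rho$ is replaced with $\rho'$ in~\eqref{defD}. Going back from $\rho'$ to $\rho$ only multiplies the variables $s$ and $x$ by a positive constant. All the assertions are invariant under this rescaling.

\emph{Step 3.} For a general $U$, choose measures $\eta_n$ as in Step~2 which converge to $\eta$ against bounded continuous functions on $(0,\infty)$. The associated laws satisfy $U_n(\tau)\to U(\tau)$ for $\Re\tau\ge0$. By dominated convergence in~\eqref{defD}, $D_{U_n}\to D_U$ pointwise. Hence $|D_U(-x,iy)|\ge1$. Since $D_U$ is continuous, L\'evy's theorem gives (1), together with the weak convergence $\nu_x^{U_n}\to\nu_x^U$.

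Denote the left-hand side of~\eqref{defsigma} by $J_r(s)$. For $s,\tau\ge0$, we have $D_U(s,\tau)\ge1+s\tau/(1-\rho)$, and the same bound holds for $U_n$. By dominated convergence, $J_r(s)$ is the limit of its analogues for $U_n$, it is continuous in $r$, and $J_r(0+)=1$ and $J_r(\infty)=0$.

Any limit point $\sigma$ of the sequence $(\sigma_r^{U_n})$ among the probability measures on $[0,\infty]$ therefore satisfies $\int x(x+s)^{-1}\sigma(dx)=J_r(s)$ for $s>0$. It has no mass at $0$ or at $\infty$, and it is unique by Stieltjes inversion. Thus $\sigma_r^{U_n}$ converges weakly to a measure $\sigma_r^U$ satisfying~\eqref{defsigma}. The same argument, applied to a convergent sequence of values of $r$, shows that $\sigma_r^U$ is weakly continuous in $r$. Finally, test~\eqref{duality} for $U_n$ against a continuous function with compact support in $(0,\infty)^2$ and let $n\to\infty$. Dominated convergence gives~\eqref{duality} for $U$, which proves (2).

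In the upper half-plane, $U^\star(-u)$ has positive imaginary part, unless $\eta=0$ and $U^\star=1$. Hence $\chi_U$ is holomorphic there and is the locally uniform limit of $\chi_{U_n}$. It is not constant, because $\chi_U(iy)\sim(1-\rho)iy$ as $y\downarrow0$. If $\chi_U(u)=x>0$ with $\Im u>0$, Hurwitz's theorem provides roots $u_n\to u$ of $\chi_{U_n}=x$. The bound $|D_U(-x,iy)|\ge\cosh(y\Im u)$ then follows from Step~2.

By the open mapping theorem, every point close to $x$ is the image of a point close to $u$. Hence $\cS_U$ is open, and $1/D_U(-x,iy)$ decays exponentially in $|y|$, locally uniformly in $x\in\cS_U$. The measure $\nu_x^U$ thus has the density
$$
p(x,r)=\frac1{2\pi}\int_{-\infty}^\infty\frac{e^{-iry}}{D_U(-x,iy)}\,dy,
$$
which is continuous on $\cS_U\times\R$. Let $\Phi$ be continuous with compact support in $\cS_U$. By~\eqref{duality}, $\int\Phi\,d\sigma_r^U=r\int\Phi(x)p(x,r)\,dx/x$ for almost every $r>0$. Both sides are continuous in $r$, so the equality holds for every $r>0$. This proves (3).
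\end{proof}

We can now state the main result. Recall that $\nu_x^W$ and $\nu_x^T$ are given by their characteristic functions~\eqref{defnu}, which are the reciprocals of the everywhere convergent series~\eqref{defD}.

\begin{theorem}
\label{thmain}
Consider a stationary $M/G/1$-PS queue with load $\rho<1$ and completely monotone service time with mixing law $G$. For $t\ge0$ and $j\in\N$,
\begin{gather}
\P(V>t)=\int_0^\infty e^{-xt}\,\sigma^W(dx),\label{mainV}\\
\P(\alpha\ge j)=\P(\delta\ge j)=\int_0^\infty\left(\frac{\lambda}{\lambda+x}\right)^j\sigma^T(dx).\label{maindelta}
\end{gather}
Here, for $U\in\{W,T\}$, the probability measure $\sigma^U=\int\sigma_r^U\,G(dr)$ is determined by
\begin{equation}
\label{derivative}
\int\Phi\,d\sigma_r^U=\lim_{h\downarrow0}\frac rh\int_0^\infty\Phi(x)\,\nu_x^U\big((r,r+h]\big)\,\frac{dx}{x},
\end{equation}
which holds for every $r>0$ and every bounded continuous function $\Phi$. On $\cS_U$, the measure $\sigma_r^U$ has the density~\eqref{sigmadens}. If $G$ has a density $g$, then $\sigma^U$ is absolutely continuous on the whole half-line, and
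\begin{equation}
\label{maindens}
\frac{d\sigma^U}{dx}(x)=\frac1x\int_0^\infty r\,g(r)\,\nu_x^U(dr).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lemFCFS}, Proposition~\ref{propU} applies to $W$ and $T$. The function $x/(x+s)$ is the transform of the exponential law with rate $x$. The function $x/(x+\lambda(1-z))$ is the generating function of the geometric law on $\N$ with ratio $\lambda/(\lambda+x)$. Lemma~\ref{lemtransforms} and Equation~\eqref{defsigma} thus give~\eqref{mainV} and~\eqref{maindelta} for $V_r$, $\alpha_r$ and $\delta_r$, with the measures $\sigma_r^W$ and $\sigma_r^T$. We then integrate against $G(dr)$.

To obtain~\eqref{derivative}, integrate $\Phi(x)$ against~\eqref{duality} over a strip of rates $(r,r+h]$ and use the weak continuity of $\sigma_r^U$. To obtain~\eqref{maindens}, multiply~\eqref{duality} by $rg(r)$ and integrate in $r$.
\end{proof}

In particular, $V$ has a decreasing failure rate and the sequence $\P(\delta=j)$ is completely monotone. Under a regularity assumption, the formula for $V$ only involves the service density $b(\tau)=\int re^{-r\tau}G(dr)$, which is holomorphic for $\Re\tau>0$.

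\begin{corollary}
\label{corsmooth}
In the setting of Theorem~\ref{thmain}, assume that $G$ has a density $g$ which is continuous and positive on $(0,\infty)$. Then $\cS_W=(0,\infty)$. Assume moreover that $b$ extends continuously to $\{\Re\tau\ge0\}\setminus\{0\}$, with $|b(\tau)|\le C(1+|\tau|^{-\gamma})$ for some $C$ and some $\gamma\in[0,1)$. Then Equation~\eqref{introinv} holds for all $t\ge0$ with $D=D_W$, and its inner integral is absolutely convergent and nonnegative.
\end{corollary}

\begin{proof}
We have $\chi_W(u)=u-\lambda u\int(r-u)^{-1}G(dr)$. For $u=a+i\omega$ with $a,\omega>0$,
$$
\Im\chi_W(u)=\omega\big(1-I(a,\omega)\big),\qquad I(a,\omega)=\lambda\int\frac{r\,g(r)\,dr}{(r-a)^2+\omega^2}.
$$
The function $I$ is continuous. Since $g(a)>0$, it decreases strictly from $\infty$ to $0$ as $\omega$ increases. There is thus a unique $\omega(a)>0$ with $I(a,\omega(a))=1$, and $\omega(a)$ is continuous in $a$. Put $u=a+i\omega(a)$ and $x(a)=\chi_W(u)$, which is real. By the Cauchy--Schwarz inequality,
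$$
\left|\frac{x(a)}{u}-1\right|\le\lambda\int\frac{G(dr)}{|r-u|}\le\sqrt{\rho\,I(a,\omega(a))}=\sqrt\rho .
$$
It follows that $x(a)>0$ and $\arg u\le\arcsin\sqrt\rho$, and then that $x(a)/a$ stays between two positive constants. By continuity, $x(a)$ takes every positive value, so $\cS_W=(0,\infty)$.

For $x>0$ and $\varepsilon>0$, Proposition~\ref{propU}(3) and Fubini's theorem give
$$
\int_0^\infty e^{-\varepsilon r}\,r\,g(r)\,\nu_x^W(dr)=\frac1{2\pi}\int_{-\infty}^\infty\frac{b(\varepsilon+iy)}{D_W(-x,iy)}\,dy .
$$
Let $\varepsilon\downarrow0$, using monotone convergence on the left and dominated convergence on the right, and insert the result in~\eqref{maindens}.
\end{proof}

The last result of this section shows that the class of service times cannot be enlarged if~\eqref{mainV} is to hold at every load.

\begin{corollary}
\label{corconverse}
Let $B>0$ be any service time with finite mean. The stationary sojourn time in the $M/G/1$-PS queue is a mixture of exponentials for every $\lambda\in(0,1/\E B)$ if and only if $B$ is a mixture of exponentials.
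\end{corollary}

\begin{proof}
Sufficiency is given by Theorem~\ref{thmain}. Conversely, $V$ equals the service time of the tagged customer unless the queue is occupied on arrival or someone arrives during this service time. This event has probability at most $2\rho$, so $V$ converges in law to $B$ as $\lambda\downarrow0$. The mixing measures have a weak limit point on $[0,\infty]$, which is a mixing measure for $B$. It has no mass at $0$ or at $\infty$ because $0<B<\infty$.
\end{proof}

\section{Examples}
\label{examples}

\subsection{Pareto and Weibull service times}

If $\P(B>t)=(1+t)^{-\beta}$ with $\beta>1$, then $g$ is a Gamma density and $b(\tau)=\beta(1+\tau)^{-\beta-1}$. If $\P(B>t)=\exp(-t^\beta)$ with $0<\beta<1$, then $g$ is a one-sided stable density and $b(\tau)=\beta\tau^{\beta-1}\exp(-\tau^\beta)$, so that $|b(\tau)|\le\beta|\tau|^{\beta-1}$ for $\Re\tau\ge0$. Corollary~\ref{corsmooth} applies in both cases and gives~\eqref{introinv} at every load $\rho<1$.

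\subsection{Two classes}

For $K=2$, the maximum of $\chi'$ on $(\mu_1,\mu_2)$ is
$$
1-\frac{\left((\lambda_1\mu_1)^{1/3}+(\lambda_2\mu_2)^{1/3}\right)^3}{(\mu_2-\mu_1)^2}.
$$
There is thus a gap if and only if
$$
(\lambda_1\mu_1)^{1/3}+(\lambda_2\mu_2)^{1/3}<(\mu_2-\mu_1)^{2/3}.
$$
By Corollary~\ref{corspec} and Proposition~\ref{prophyper}, the mixing measure of $V$ always has support $[x_-,x_+]$. It is absolutely continuous when this inequality fails. When the inequality holds, it also has atoms, which are dense in the gap.

\subsection{The $M/M/1$ queue}

Take $K=1$, $\mu_1=r=1$ and $\lambda=\rho$. The set $\cS$ is described by $x=1+\rho-2\sqrt\rho\cos\theta$ with $0<\theta<\pi$, and $u=1-\sqrt\rho\,e^{-i\theta}$. For $v=\one$, we find $c=x/(2\sin\theta)$, $\varphi=\pi/2-\theta-2\arg u$ and $\xi_0=\frac12\cot\theta$. The series~\eqref{densseries} has a single term, and~\eqref{hyper} becomes the classical formula~\cite{GB,Morrison,Pollaczek}
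$$
\P(V>t)=(1-\rho)\int_0^\pi\frac{e^{(\theta+2\arg u-\pi/2)\cot\theta}}{x^2\cosh\left(\frac\pi2\cot\theta\right)}\,e^{-xt}\sin\theta\,d\theta .
$$

In~\cite{GQ}, the law of $\delta$ is given by a double series of integrals. Theorem~\ref{thmain} reduces it to one integral.

\begin{corollary}
In the stationary $M/M/1$-PS queue with load $\rho<1$, for $j\in\N$,
$$
\P(\delta=j)=\frac{2(1-\rho)}{\rho}\int_0^{\pi/2}\frac{\gamma(\theta)^{j+1}}{1-\gamma(\theta)}\,\frac{e^{2\beta(\theta)\cot\theta}}{1+e^{\pi\cot\theta}}\,\tan\theta\,d\theta,
$$
where $\gamma(\theta)=4\rho\cos^2\theta/(1+\rho)^2$ and $\beta(\theta)=\arctan\left(\frac{1+\rho}{1-\rho}\tan\theta\right)$.
\end{corollary}

\begin{proof}
The law $T$ is exponential with rate $1-\rho$. With $a=(1-\rho)/2$, we have $\chi_T(u)=u(2a-u)$ and $\cS_T=(a^2,\infty)$. For $x=a^2+\omega^2$ with $\omega>0$, put $\beta=\arctan(\omega/a)$. Equation~\eqref{Droots} gives
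$$
(1-\rho)D_T(-x,iy)=\frac x\omega\,e^{-iay}\cosh\left(\omega y+i\left(\frac\pi2-2\beta\right)\right).
$$
By~\eqref{sigmadens} and~\eqref{beta}, the density of $\sigma_r^T$ on $\cS_T$ is
$$
\frac{r(1-\rho)}{x^2}\,\frac{e^{4\beta\xi}}{1+e^{2\pi\xi}},\qquad\xi=\frac{r-a}{2\omega}.
$$

For $0<x<a^2$, the two roots satisfy $u_0<a<u_1$. Expanding $1/D_T$ as in~\eqref{expR} shows that $\nu_x^T$ is carried by the points $u_0-k(u_1-u_0)$, $k\in\N$, which are all less than $a$. By~\eqref{duality}, $\sigma_r^T(\cS_T)=1$ for almost every $r>a$. For $r>a$, the above density is at most $r(1-\rho)/x^2$, so its integral is continuous in $r$. Hence $\sigma_1^T(\cS_T)=1$.

It remains to apply~\eqref{maindelta} and to substitute $\omega=\frac{1+\rho}2\tan\theta$, for which $\rho/(\rho+x)=\gamma(\theta)$ and $\xi=\frac12\cot\theta$.
\end{proof}

\section{Conclusion}
\label{conclusion}

For the stable $M/G/1$-PS queue with completely monotone service times, we have obtained spectral representations of the sojourn time and of the numbers of arrivals and departures seen by a customer. All of them follow from Equation~\eqref{duality}, which exchanges the rate of the tagged customer with the spectral variable. For finite mixtures, the spectrum is completely described. For a general mixing law without a density, Equation~\eqref{derivative} still determines the measure $\sigma^W$, but we have not identified its spectral type outside $\cS_W$. It would also be interesting to find a substitute for the matrix $M_\zeta$ under batch arrivals or discriminatory sharing, where the reversibility used here is lost.

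\end{document}
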